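# The Worst-Case Rate of Subset-Norm: Tight High-Probability Bounds for Every Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case convergence rate of the Subset-Norm step size on smooth non-convex objectives under coordinate-wise sub-gaussian noise. Subset-Norm splits the coordinates into subsets and keeps one AdaGrad step size per subset. Our high-probability upper bound improves the main theorem of Nguyen and Nguyen (2025) by polynomial factors in the noise and the dimension. It also improves the known bounds for AdaGrad-Norm and AdaGrad-Coordinate. For a small initial accumulator, we prove a matching lower bound for every partition, noise vector and base step size. For instance, with unit noise on all $d$ coordinates and $\sqrt d$ equal subsets, the leading term drops from $d^{9/4}/\sqrt T$ to the tight $d^{11/12}/\sqrt T$. The upper bound extends to Subset-Norm with Subspace-Momentum when the projection is fixed and acts on each subset separately.

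## 1 Introduction

AdaGrad (McMahan and Streeter, 2010; Duchi et al., 2011) stores one step size per parameter, while AdaGrad-Norm (Ward et al., 2019) stores one in total. Subset-Norm (SN), due to Nguyen and Nguyen (2025), lies between them and stores one step size for each of $c$ subsets of coordinates. Choosing the subsets requires knowing how the rate depends on them.

Let $s_1\ge\dots\ge s_c$ be the noise levels of the subsets and let $S=\sum_i s_i$. The main theorem of Nguyen and Nguyen (2025, Theorem 3.1) bounds the average squared gradient norm on an $L$-smooth objective, with high probability, by
$$
\tilde O\Big(\sum_i s_i^4+\|\sigma\|_\infty(\|\sigma\|_2^2+c^{3/2})+cL\Big)\cdot\tilde O\Big(\frac{S}{\sqrt T}+\frac{\|\sigma\|_2^2+S+cL}{T}\Big),\tag{1}
$$
where $\sigma$ is the vector of coordinate noise levels. No lower bound accompanies (1), so it does not settle which partitions are better. For one subset with noise level $s$, its leading term grows like $s^5$. Attia and Koren (2023) obtain $s^2$ in that case. We show that the correct power is $s^{5/3}$, and we find the corresponding answer for every partition.

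**Our contributions.**

- **Upper bound.** SN converges at the rate $\tilde O(As_1/\sqrt T+A^2/T)$, for an explicit quantity $A$ whose noise term is homogeneous of degree $2/3$ (Theorem 3.1). No independence between coordinates is needed.
- **Lower bound.** This rate is attained, up to logarithms, for every partition and noise vector (Theorem 3.2). As a consequence, no partition improves on the worst-case rate of AdaGrad-Norm with a rescaled step size by more than logarithmic factors (Corollary 3.3).
- **Subspace-Momentum.** Nguyen and Nguyen leave open the convergence of SN combined with Subspace-Momentum. We prove it for fixed projections that respect the partition (Theorem 4.1).

## 2 Preliminaries

### 2.1 The Subset-Norm Step Size

Fix a partition of $\{1,\dots,d\}$ into non-empty subsets $\Psi_1,\dots,\Psi_c$. For a vector $v_t\in\mathbb R^d$, let $v_{t,i}$ be its restriction to $\Psi_i$. Given $x_1$, $\eta>0$ and $b_{0,i}>0$, SN draws a stochastic gradient $g_t$ at $x_t$ and sets
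$$
b_{t,i}^2=b_{t-1,i}^2+\|g_{t,i}\|^2,\qquad x_{t+1,i}=x_{t,i}-\frac{\eta}{b_{t,i}}\,g_{t,i}.\tag{2}
$$
The cases $c=1$ and $c=d$ are AdaGrad-Norm and AdaGrad-Coordinate.

### 2.2 Assumptions and Notations

The objective $f:\mathbb R^d\to\mathbb R$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. We assume $f(x_1)-f_*\le\Delta$, where $f_*=\inf f$. We use the standard consequence $\|\nabla f(x)\|^2\le 2L(f(x)-f_*)$.

**Notations.** Write $\nabla_t=\nabla f(x_t)$ and $\xi_t=g_t-\nabla_t$. Let $\mathbb E_t$ be the expectation given $g_1,\dots,g_{t-1}$. Unmarked norms are Euclidean. The letter $C$ denotes absolute constants, and $\lesssim$ hides only such constants. The notation $\tilde O$ also hides powers of
$$
\ell:=\log\Big(\frac{8cT}{\delta}\Big(1+\frac{s_1+\eta L+\sqrt{L\Delta}}{\min_i b_{0,i}}\Big)\Big),
$$
where $\delta\in(0,1)$ is the failure probability.

**Noise assumption.** We assume $\mathbb E_t\xi_t=0$ and $\mathbb E_t\exp((\xi_t)_j^2/\sigma_j^2)\le e$ for each coordinate $j$. If $\sigma_j=0$, that coordinate has no noise. This follows from the assumption under which (1) is stated. Put $s_i=\|\sigma_{\Psi_i}\|$ and order the subsets so that $s_1\ge\dots\ge s_c$. Convexity of the exponential, with weights $\sigma_j^2/s_i^2$, gives
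$$
\mathbb E_t\exp(\|\xi_{t,i}\|^2/s_i^2)\le e.\tag{3}
$$
Our upper bounds use only unbiasedness and (3).

## 3 Tight Rates for Subset-Norm (SN)

The rate is expressed through the following quantities:
$$
\rho_k:=\min\{k,\sqrt{c/k}\},\qquad \Gamma:=\max_{1\le k\le c}k\,\rho_k^{1/3}s_k^{2/3},
$$
$$
A:=\frac{\Delta}{\eta}+\eta Lc+(\eta L)^{1/3}\Gamma,\qquad \mathcal R_T:=A\cdot\min\Big\{\eta L,\ \frac{s_1}{\sqrt T}+\frac AT\Big\}.
$$
If all $s_i$ equal $s$, then $\Gamma=cs^{2/3}$. If only one subset is noisy, then $\Gamma=s_1^{2/3}$.

### 3.1 High-Probability Convergence of Subset-Norm

**Theorem 3.1.** *Under the assumptions of Section 2.2, for every partition, every $\eta>0$ and all $0<b_{0,i}\le A$, the iterates (2) satisfy, with probability at least $1-\delta$,*
$$
\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le\tilde O(\mathcal R_T)\le\tilde O\Big(\frac{As_1}{\sqrt T}+\frac{A^2}{T}\Big).
$$

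Appendix A states and proves the full version, Theorem A.1, which has explicit logarithms and allows any $b_{0,i}>0$.

To compare with (1), note that $k\rho_k\le c$ and $ks_k\le S$. Hence
$$
(\eta L)^{1/3}\Gamma\le(\eta Lc)^{1/3}S^{2/3}\le\eta Lc+S.
$$
When $\eta,L,\Delta,b_{0,i}$ are constants, this gives $A\lesssim c+S\lesssim c+\sum_i s_i^4$. So our bound never exceeds (1) by more than logarithms, and it is typically smaller by polynomial factors.

### 3.2 A Matching Lower Bound

**Theorem 3.2.** *Fix any partition, any $\sigma\in[0,\infty)^d$ and any $\eta,L,\Delta>0$. Let $b_{0,i}=b_0\le\frac1{100}\min\{\eta L,\sqrt{L\Delta}\}$ and $T\ge CA/(\eta L)$. There exist an $L$-smooth $f$, a point $x_1$ with $f(x_1)-f_*\le\Delta$, and an unbiased, history-independent oracle with $|(\xi_t)_j|\le\sigma_j$, such that the iterates (2) satisfy, with probability at least $1/2$,*
$$
\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\gtrsim\frac{\mathcal R_T}{\log^3(2c)}.
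$$

The proof is in Appendix B. The intuition behind $\Gamma$ is as follows. Unbiased noise of size $s$ can hide a gradient of size $G$ for about $s/G$ steps. In that time a subset can move $\eta\sqrt{s/G}$ uphill, which raises $f$ by $\eta\sqrt{sG}$. Smoothness limits $G$ in two ways: through the current function gap, and through the total squared movement of all $c$ subsets. These limits give the two branches of $\rho_k$.

### 3.3 Coordinate-Noise Density and Dimensional Dependency

Consider the model of Nguyen and Nguyen (2025), in which $d^\beta$ coordinates have unit noise, the others have none, and the noisy coordinates are packed into as few equal-sized subsets as possible. Take $\eta=L=\Delta=1$, $b_0=1/100$ and $T\ge Cd$.

**Table 1.** Rates up to logarithms. The last column is both an upper and a lower bound. Rows 3 and 4 are the partitions obtained by Nguyen and Nguyen from (1).

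| Partition | Bound (1) | Tight rate |
|---|---|---|
| Coordinate | $d^{1.5+\beta}/\sqrt T+d^{2.5}/T$ | $d/\sqrt T+d^2/T$ |
| Norm | $d^{2.5\beta}/\sqrt T+d^{3\beta}/T$ | $d^{5\beta/6}/\sqrt T+d^{2\beta/3}/T$ |
| $\beta=\frac12,\ c=d^{0.6}$ | $d^{1.2}/\sqrt T+d^{1.5}/T$ | $d^{0.8}/\sqrt T+d^{1.2}/T$ |
| $\beta=1,\ c=d^{0.8}$ | $d^{2.1}/\sqrt T+d^{2.2}/T$ | $d^{29/30}/\sqrt T+d^{26/15}/T$ |
| $\beta=1,\ c=\sqrt d$ | $d^{2.25}/\sqrt T+d^{2.5}/T$ | $d^{11/12}/\sqrt T+d^{4/3}/T$ |

**Subset selection.** For dense noise, (1) suggests that intermediate subset sizes beat both extremes. The tight rates do not have this feature.

**Corollary 3.3.** *Let $\sigma\ne0$ and $r=\|\sigma\|/s_1$. Let $\mathcal R_T'$ be the rate of AdaGrad-Norm with base step size $r\eta$. Then $\mathcal R_T'\le(1+\log c)^2\,\mathcal R_T$.*

*Proof.* We have $1\le r^2\le c$ and $r^2s_1^{2/3}\le\sum_ks_k^{2/3}\le(1+\log c)\Gamma$. So the value $A'$ for AdaGrad-Norm satisfies
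$$
rA'=\Delta/\eta+\eta Lr^2+(\eta L)^{1/3}r^2s_1^{2/3}\le(1+\log c)A.
$$
Substitute this into $\mathcal R_T'=\min\{rA'\eta L,\ rA's_1/\sqrt T+A'^2/T\}$. ∎

On the other hand, partitions with balanced noise lose nothing in the leading term once $\eta$ is tuned. If all $s_i$ are equal, then $\min_\eta As_1$ is of order $\sqrt{L\Delta}\,\|\sigma\|+(L\Delta)^{1/4}\|\sigma\|^{3/2}$, whatever $c$ is.

## 4 Subset-Norm with Subspace-Momentum (SNSM)

Let $\Pi$ be a fixed orthogonal projection, $\beta_1\in[0,1)$ and $m_0=0$. With $b_{t,i}$ as in (2), SNSM performs
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)\Pi g_t,\qquad p_t=m_t+(I-\Pi)g_t,\qquad x_{t+1,i}=x_{t,i}-\frac{\eta}{b_{t,i}}p_{t,i}.\tag{4}
$$
Call $\Pi$ *aligned* if it is block diagonal with respect to the partition. One example is $\Pi=I$, which gives full momentum. Another is a matrix parameter with one subset per column and $\Pi g=PP^\top g$, where $P$ has orthonormal columns.

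**Theorem 4.1.** *If $\Pi$ is aligned, the bound of Theorem 3.1 holds for (4) with $A$ replaced by $(1-\beta_1)^{-4/3}A$.*

Since $\beta_1=0$ gives (2), Appendix A proves the two upper bounds together.

## 5 Related Works

Non-convex guarantees for AdaGrad-Norm go back to Ward et al. (2019), and high-probability versions appear in Kavis et al. (2022) and Liu et al. (2023). The latter also treat AdaGrad-Coordinate, and (1) extends their analysis. Block-wise step sizes are studied under other assumptions by Zheng and Kwok (2019), Xie et al. (2024), and Gratton and Toint (2026).

**Comparison with upper bounds.** The closest high-probability results that we know concern the two extreme partitions. Both allow more general noise than ours. In our setting their leading terms are:

- $\tilde O\big((\Delta/\eta+\eta L+s_1)s_1/\sqrt T\big)$ for $c=1$ (Attia and Koren, 2023). Theorem 3.1 replaces the inner $s_1$ by $(\eta L)^{1/3}s_1^{2/3}$.
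- $\tilde O\big((\Delta/\eta+\eta Ld^2+d\|\sigma\|)\|\sigma\|/\sqrt T\big)$ for $c=d$ (Hong and Lin, 2024). Ours is at most $\tilde O\big((\Delta/\eta+\eta Ld+(\eta Ld)^{1/3}\|\sigma\|_1^{2/3})\|\sigma\|_\infty/\sqrt T\big)$.

Under bounded variance and coordinate-wise smoothness, the expected $\ell_1$ bounds of Jiang et al. (2025) and Liu (2026) contain a term $\|\sigma\|_1T^{-1/4}$. Under our assumptions, Theorem A.1 reduces it to at most $(\eta Ld)^{1/6}\|\sigma\|_1^{5/6}T^{-1/4}$, with high probability.

**Comparison with lower bounds.** Jiang et al. (2025) and Liu (2026) prove non-convex lower bounds for AdaGrad. Liu's bound captures the roles of $\Delta/\eta$ and $\eta L$ in one dimension. Neither contains the term $\Gamma$.

**Borrowed tools.** Control of the function gap along the run follows Attia and Koren (2023). The martingale in Lemma A.2(b) is used by Liu et al. (2023) and by Nguyen and Nguyen (2025). Oracles with a rare large correction, and oracles of constant magnitude, appear in the convex lower bounds of Ou and Wang (2026). Lemma B.1 is a form of the bounded interpolation theorem of Drori and Shamir (2020). Hermite interpolation along a prescribed trajectory is used by Cartis et al. (2010).

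## 6 Conclusion and Future Works

Up to logarithms, the worst-case rate of Subset-Norm is $\mathcal R_T$. The same upper bound holds with aligned Subspace-Momentum. Euclidean smoothness and noise magnitudes alone therefore do not explain the empirical advantage of intermediate subset sizes.

**Future works.** We have not matched the logarithmic factors. Our hard instances depend on $T$, need a small $b_0$, and use noise that is correlated across coordinates, as the stated assumptions of (1) permit. Independent coordinates or a large $b_0$ may allow better rates. Theorem 4.1 does not cover non-aligned projections, subspace switching, or Adam-style accumulators.

## A Upper Bound: Full Theorem and Proof

**Theorem A.1.** *Run (4) with an aligned $\Pi$ and any $\eta,b_{0,i}>0$, under the assumptions of Section 2.2. Let $\kappa=1/(1-\beta_1)$ and $\bar A=\kappa^{4/3}\ell^4A$. With probability at least $1-\delta$, we have $\max_{t\le T}f(x_t)-f_*\lesssim\eta\bar A$ and*
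$$
\frac1T\sum_{t=1}^T\|\nabla_t\|^2\lesssim\bar A\min\Big\{\eta L,\ s_1\sqrt{\frac\ell T}+\frac{\bar A+\max_ib_{0,i}}T\Big\},
$$
$$
\Big(\frac1T\sum_{t=1}^T\sum_{i=1}^c\|\nabla_{t,i}\|\Big)^2\lesssim\bar A\Big(S\sqrt{\frac\ell T}+\frac{\bar A+\sum_ib_{0,i}}T\Big).
$$

### A.1 Setup and intuition

We first bound the unweighted progress of each subset from below. We then insert the weights $1/b_{t,i}$ by summation by parts, along each sample path. This avoids the usual proxy step size and lets the error depend on the gradients that actually occur.

**Notations.** In Sections A.1 and A.2 we fix one subset and drop its index, so all vectors are restricted to that subset. Define
$$
V_t=\sum_{u\le t}\|\nabla_u\|^2,\qquad \Xi_t=\sum_{u\le t}\|\xi_u\|^2,\qquad M_t=\sum_{u\le t}\langle\nabla_u,\xi_u\rangle,\qquad Y_t=\sum_{u\le t}\langle\nabla_u,p_u\rangle,
$$
$$
G_t=\max_{u\le t}\|\nabla_u\|,\qquad a=\|\nabla_1\|,\qquad v^2=\sum_{u<T}\|\nabla_{u+1}-\nabla_u\|^2,\qquad \hat s=s\ell^{3/2}.
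$$

**Basic facts.** Apply Cauchy–Schwarz to $\|\nabla_r\|^2-a^2=\sum_{u<r}\langle\nabla_{u+1}-\nabla_u,\nabla_{u+1}+\nabla_u\rangle$. This gives the discrete Agmon inequality
$$
G_t^2\le a^2+2v\sqrt{V_t}.\tag{5}
$$
Since $\Pi$ is aligned, it restricts to an orthogonal projection on the subset. Thus $\|p_u\|^2=\|m_u\|^2+\|(I-\Pi)g_u\|^2$. By convexity, $\|m_u\|^2\le(1-\beta_1)\sum_{r\le u}\beta_1^{u-r}\|\Pi g_r\|^2$. Exchanging sums shows that $\sum_{u\le t}w_u\|p_u\|^2\le\sum_{u\le t}w_u\|g_u\|^2$ for all non-increasing weights $w_u\ge0$. In particular,
$$
\sum_{u\le t}\|m_u\|^2\le\sum_{u\le t}\|p_u\|^2\le b_t^2,\qquad \sum_{u\le T}\frac{\|p_u\|^2}{b_u^2}\le\sum_{u\le T}\frac{\|g_u\|^2}{b_u^2}\le2\log\frac{b_T}{b_0}.\tag{6}
$$

### A.2 Progress of a single subset

**Lemma A.2.** *With probability at least $1-\delta$, for all subsets and all $t\le T$:*

*(a) $\|\xi_t\|\le s\sqrt\ell$ and $\log(b_T/b_0)\le2\ell$;*

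*(b) $-M_t\le V_t/8+8s^2\ell$;*

*(c) $|M_t|\le6G_t(\sqrt{\ell\,\Xi_t}+\hat s)$.*

*Proof.* The claims about the noise are trivial if $s=0$, so for those we assume $s>0$. Let $R=s\sqrt\ell$.

(a) By (3) and Markov's inequality, $\max_t\|\xi_t\|\le R$ except with probability $Te^{1-\ell}$. By (6), each full step has length at most $\eta\sqrt c$. Hence $b_T\le b_0+\sqrt T(\sqrt{2L\Delta}+\eta L\sqrt c\,T+R)\le e^{2\ell}b_0$.

(b) A centered $X$ with $\mathbb Ee^{X^2/\omega^2}\le e$ satisfies $\mathbb Ee^{\theta X}\le e^{\theta^2\omega^2}$. For $|\theta|\omega\le1$, use $e^y\le y+e^{y^2}$ and Jensen's inequality. Otherwise use $\theta X\le\theta^2\omega^2/2+X^2/(2\omega^2)$. So $\exp(-\theta M_t-\theta^2s^2V_t)$ is a supermartingale. Ville's inequality with $\theta=1/(8s^2)$ gives (b), except with probability $e^{-\ell}$.

(c) The value $G_t$ is known before $g_t$ is drawn. Put $X_t=\langle\nabla_t,\xi_t\rangle/G_t$, with $0/0=0$, and $\bar X_t=X_t\mathbf 1\{\|\xi_t\|\le R\}$. Then $\mathbb E_tX_t=0$ and $|X_t|\le\|\xi_t\|$. Since $re^{-r^2/s^2}$ decreases for $r\ge s$,
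$$
|\mathbb E_t\bar X_t|\le\mathbb E_t\big[\|\xi_t\|\mathbf 1\{\|\xi_t\|>R\}\big]\le Re^{1-\ell}\le R/T.
$$
The standard inequality $e^{y-y^2}\le1+y$ for $|y|\le\frac12$ now gives $\mathbb E_t\exp(\theta\bar X_t-\theta^2\bar X_t^2)\le e^{1/(2T)}$ whenever $|\theta|\le1/(2R)$.

Apply Ville's inequality with $\theta=\pm1/(2Rj)$ for $j=1,\dots,T$. The total failure probability is at most $2Te^{1/2-\ell}$. On the event of (a) we have $\bar X_t=X_t$, so $N_t=\sum_{u\le t}X_u$ satisfies
$$
|N_t|\le\frac{\Xi_t}{2Rj}+2Rj\ell\qquad\text{for all }t,j\le T.
$$
Choose $j=\max\{1,\lceil\sqrt{\Xi_t/\ell}/R\rceil\}\le T$ to get $|N_t|\le3(\sqrt{\ell\,\Xi_t}+\hat s)$. Finally, $M_t=G_tN_t-\sum_{u<t}(G_{u+1}-G_u)N_u$, so $|M_t|\le2G_t\max_{u\le t}|N_u|$.

Over all subsets, the failure probabilities add up to at most $8cTe^{-\ell}\le\delta$. ∎

The rest of the proof is deterministic on this event.

**Lemma A.3.** *Let*
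$$
\mu=\min\big\{\sqrt{\hat sG_T},\ \sqrt{\hat sa}+\hat s^{2/3}v^{1/3}\big\},\qquad\lambda=C\kappa(\mu+a+v),
$$
*with $C$ large enough. Then $Y_t\ge V_t/2-\lambda b_t-\lambda^2$ for all $t\le T$.*

*Proof.* We first show that
$$
-M_t\le V_t/4+48\mu b_t+54\hat sG_t.\tag{7}
$$
Let $U=8s\sqrt\ell$. If $\sqrt{V_t}\ge U$, then (7) follows from Lemma A.2(b). Otherwise $\sqrt{\Xi_t}\le b_t+U$, and Lemma A.2(c) gives $|M_t|\le6\sqrt\ell\,G_tb_t+54\hat sG_t$. It remains to check that $\sqrt\ell\,G_t\le8\mu$.

Since $G_t\le U$, we have $\ell G_t^2\le8\hat sG_t$. This handles the first branch of $\mu$, and also the second if $G_t\le2a$. If $G_t>2a$, then (5) gives $G_t^2\le8vU$. So $G_t^3\le8vU^2$, and $\sqrt\ell\,G_t\le8\hat s^{2/3}v^{1/3}$. This proves (7).

Next, $p_u=g_u-\beta_1\kappa(m_u-m_{u-1})$. Summation by parts yields
$$
Y_t=V_t+M_t-\beta_1\kappa\Big(\langle\nabla_t,m_t\rangle-\sum_{u<t}\langle\nabla_{u+1}-\nabla_u,m_u\rangle\Big).
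$$
Here $\|m_t\|\le\max_{u\le t}\|g_u\|\le G_t+\hat s$. By (6), the last sum is at most $vb_t$ in absolute value. With (7),
$$
Y_t\ge\tfrac34V_t-(48\mu+\kappa v)b_t-\kappa G_t^2-55\kappa\hat sG_t.
$$
By (5), $\kappa G_t^2\le\kappa a^2+V_t/8+8\kappa^2v^2$. The term $55\kappa\hat sG_t$ is at most $55\kappa\hat sG_T$. By (5) and Young's inequality, it is also at most
$$
55\kappa\hat s\big(a+\sqrt{2v}\,V_t^{1/4}\big)\le55\kappa\hat sa+V_t/8+C\kappa^{4/3}\hat s^{4/3}v^{2/3}.
$$
Hence it is at most $V_t/8+C\kappa^2\mu^2$, and the lemma follows. ∎

**Lemma A.4.** *For all $t\le T$,*
$$
\sum_{u\le t}\frac{\langle\nabla_u,p_u\rangle}{b_u}\ge\frac{V_t}{2(b_t+\lambda)}-18\ell\lambda.
$$

*Proof.* Let $\tau$ be the last index in $\{1,\dots,t\}$ with $b_\tau\le\lambda$, and let $\tau=0$ if there is none. By (6), $Y_\tau\le\lambda\sqrt{V_\tau}$. Lemma A.3 then gives $V_\tau/2\le\lambda\sqrt{V_\tau}+2\lambda^2$. Therefore $\sqrt{V_\tau}\le4\lambda$ and $Y_\tau\le4\lambda^2$.

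By Cauchy–Schwarz, (6) and Lemma A.2(a), the first $\tau$ terms sum to at least $-\sqrt{4\ell V_\tau}\ge-8\ell\lambda$. If $\tau=t$ we are done, because $V_t/(2(b_t+\lambda))\le8\lambda$.

Otherwise $Y_u\ge V_u/2-2\lambda b_u$ for $\tau<u\le t$. The remaining terms sum to
$$
\frac{Y_t}{b_t}-\frac{Y_\tau}{b_{\tau+1}}+\sum_{\tau<u<t}Y_u\Big(\frac1{b_u}-\frac1{b_{u+1}}\Big)\ge\frac{V_t}{2b_t}-6\lambda-2\lambda\sum_{\tau<u<t}\Big(1-\frac{b_u}{b_{u+1}}\Big).
$$
The last sum is at most $\log(b_T/b_0)\le2\ell$. ∎

### A.3 Proof of Theorem A.1

Restore the subset indices. Sum the smoothness inequality over the first $t$ steps, and apply (6) and Lemmas A.2(a) and A.4. For every $t\le T$,
$$
\frac{f(x_{t+1})-f_*}{\eta}+\sum_i\frac{V_{t,i}}{2(b_{t,i}+\lambda_i)}\le\Phi:=\frac\Delta\eta+2\ell\eta Lc+18\ell\sum_i\lambda_i.\tag{8}
$$

**Bounding $\Phi$.** Let $G=\max_{t\le T}\|\nabla f(x_t)\|$. Smoothness, combined with (8) and (6) respectively, gives
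$$
G^2\le2\eta L\Phi,\qquad\sum_iv_i^2\le L^2\sum_{t<T}\|x_{t+1}-x_t\|^2\le4\ell c\eta^2L^2.\tag{9}
$$
Hence $\sum_iv_i\le2\sqrt\ell A$. Also $\sum_ia_i\le\sqrt{2cL\Delta}\le A$. To bound $\sum_k\mu_k$, we use $\sum_{k\le c}1/k\le\ell$ and split at $k=c^{1/3}$.

For $k\le c^{1/3}$ we have $\rho_k=k$, so $\sqrt{s_k}\le\Gamma^{3/4}/k$. The first branch of $\mu_k$ gives
$$
\sum_{k\le c^{1/3}}\mu_k\le\ell^{7/4}\Gamma^{3/4}G^{1/2}.
$$
For $k>c^{1/3}$ we have $s_k^{2/3}\le\Gamma c^{-1/6}k^{-5/6}\le\Gamma/k$, and we use the second branch. By Hölder's inequality and (9),
$$
\sum_{k>c^{1/3}}\sqrt{\hat s_ka_k}\le\Big(\sum_{k>c^{1/3}}\hat s_k^{2/3}\Big)^{3/4}\Big(\sum_ka_k^2\Big)^{1/4}\le\ell^{3/2}\Gamma^{3/4}G^{1/2},
$$
$$
\sum_{k>c^{1/3}}\hat s_k^{2/3}v_k^{1/3}\le\ell\,\Gamma c^{-1/6}\Big(\sum_k\frac1k\Big)^{5/6}\Big(\sum_kv_k^2\Big)^{1/6}\le2\ell^2(\eta L)^{1/3}\Gamma.
$$
By (9), $\Gamma^{3/4}G^{1/2}\lesssim A^{3/4}\Phi^{1/4}$. Altogether,
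$$
\Phi\lesssim\kappa\ell^3A+\kappa\ell^{11/4}A^{3/4}\Phi^{1/4}.
$$
Since $\Phi$ is finite, Young's inequality gives $\Phi\lesssim\bar A$. This proves the bound on the function gap, and also $G^2\lesssim\eta L\bar A$.

**Bounding the gradients.** Let $n_i=b_{0,i}+s_i\sqrt{\ell T}$. Then $b_{T,i}\le n_i+\sqrt{V_{T,i}}$, and $\sum_i\lambda_i\le\Phi$. For $V=\sum_iV_{T,i}$, inequality (8) gives
$$
V\le2\Phi\big(\max_in_i+\sqrt V+\Phi\big),\qquad\text{so}\qquad V\le4\Phi\max_in_i+8\Phi^2.
$$
For $Z=\sum_i\sqrt{V_{T,i}}$, Cauchy–Schwarz and (8) give $Z^2\le2\Phi(\sum_in_i+Z+\Phi)$. Hence $Z^2\le4\Phi\sum_in_i+8\Phi^2$. The left sides of the two displays in the theorem are at most $V/T$ and $Z^2/T$. ∎

## B Lower Bound Proof

### B.1 Setup and intuition

The hard run has two phases. A short first phase raises the objective by about $\eta A$. The second phase descends slowly along the noisiest subset. Auxiliary symbols in this appendix are independent of those in Appendix A.

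**Reductions.** Rescale points by $\eta$, gradients and $b_0$ by $\eta L$, and function values by $\eta^2L$. We may then assume
$$
\eta=L=1,\qquad A=\Delta+c+\Gamma,\qquad b_0\le\min\{1,\sqrt\Delta\}/100.
$$
Within $\Psi_i$ we use only the direction $\sigma_{\Psi_i}/s_i$, or any unit vector if $s_i=0$. Scalar noise bounded by $s_i$ in that direction has $j$-th coordinate bounded by $\sigma_j$. So we may assume that $d=c$ and that the noise must satisfy $|\xi_{t,i}|\le s_i$. We write $w$ for the first coordinate.

For a smooth $h$, put $\underline h=h-\frac12\|\nabla h\|^2$. This operation is additive over functions of disjoint variables. The next lemma lets us check the function gap only at visited points.

**Lemma B.1** (cf. Drori and Shamir, 2020). *Let $h$ be $1$-smooth and let $X$ be a finite non-empty set on which $\underline h\ge-\Delta$. There is a $1$-smooth $f\ge-\Delta$ with $f=h$ and $\nabla f=\nabla h$ on $X$.*

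*Proof.* For $u\in X$ let $q_u(x)=h(u)+\langle\nabla h(u),x-u\rangle+\frac12\|x-u\|^2$. Then $q_u\ge\max\{h,-\Delta\}$. Write $q_u(x)+\frac12\|x\|^2=\|x-z_u\|^2+\alpha_u$. Minimizing over probability vectors $\pi$, define
$$
Q(x)=\min_\pi\Big\{\Big\|x-\sum_u\pi_uz_u\Big\|^2+\sum_u\pi_u\alpha_u\Big\},\qquad f=Q-\tfrac12\|\cdot\|^2.
$$
The function $Q$ is the Moreau envelope of a closed convex function, so it is convex and $2$-smooth. Hence $f$ is $1$-smooth. Clearly $f\le q_u$.

The function $K=\max\{h,-\Delta\}+\frac12\|\cdot\|^2$ is convex. For any $\pi$, with $y=x-\sum_u\pi_uz_u$,
$$
K(x)\le\sum_u\pi_uK(z_u+y)\le\|y\|^2+\sum_u\pi_u\alpha_u.
$$
Thus $f\ge\max\{h,-\Delta\}$. Finally, $h\le f\le q_u$ forces agreement to first order at $u$. ∎

**Lifts.** The first phase is described by a *lift*, which consists of:

- a number $D\ge0$ and a $1$-smooth $h_1(w)$ on $(-\infty,D]$ with $h_1'(D)=-b_0$;
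- a $1$-smooth function $h_2$ of the other coordinates;
- a start $x_1$ with $h(x_1)\le0$, where $h=h_1+h_2$, and a time $T_0\lesssim A$;
- finitely supported rules for drawing $g_t$ for $t<T_0$, unbiased for $\nabla h(x_t)$ and obeying the noise bounds.

The rules need only be given along a set of *successful* runs of probability at least $3/4$. On these runs we require:

1. For $t<T_0$: $w_t\le D$, $|g_{t,1}|\le b_0$ and $\underline h(x_t)\ge-\Delta$.
2. At time $T_0$: $w_{T_0}\in[D,D+1]$ and $\nabla h_2(x_{T_0})=0$.

We also require that either the rules depend only on the current point, or coordinate 2 is unused and $s_2>0$. The *height* of the lift is $\Delta/2+h_1(D)+h_2(x_{T_0})$. In our constructions it is the same on all successful runs.

### B.2 From height to slow convergence

**Lemma B.2.** *Suppose that a lift has height at least $F$, where $1+s_1^{2/3}\lesssim F\le A$, and let $T\ge CA$. There is an instance as in Theorem 3.2 on which, with probability at least $1/2$,*
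$$
\frac1T\sum_{t\le T}\|\nabla f(x_t)\|^2\gtrsim F\min\Big\{1,\frac{s_1}{\sqrt T}+\frac FT\Big\}.
$$

*Proof.* Let $\epsilon^2=\gamma^2F\min\{1,s_1/\sqrt T+F/T\}$ for a small absolute constant $\gamma$. We may assume $T_0\le T/2$ and $\epsilon\le\sqrt T/4$. Put $D'=D+|\epsilon-b_0|$ and $r=\max\{\epsilon,s_1/2\}$.

Extend $h_1$ so that $h_1'$ moves linearly from $-b_0$ at $D$ to $-\epsilon$ at $D'$, and is constant afterwards. From time $T_0$ on, return exact gradients, with one exception: when $w\ge D'+1$, return $g_{t,1}\in\{-r,r\}$ with mean $-\epsilon$. This noise is zero if $r=\epsilon$, and at most $s_1$ otherwise. Only $w$ moves in this phase.

*The gradient is large.* Every step has length less than $1$, and exact steps move right. So $w$ stays at least $D$, and once it reaches $D'$ it stays at least $D'$. If $\epsilon\le b_0$, then $|h_1'(w_t)|\ge\epsilon$ for all $t\ge T_0$.

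Suppose $\epsilon>b_0$. While $D\le w_t<D'$, the magnitude $|g_{t,1}|$ is at least $b_0$ and at least every earlier one. The step is therefore at least $1/\sqrt{t+1}$, and $T/4$ such steps cover $D'-D\le\sqrt T/4$. In both cases $|h_1'(w_t)|\ge\epsilon$ for $3T/4\le t\le T$, so the average squared gradient is at least $\epsilon^2/4$.

*The descent is limited.* At the $j$-th step taken from $[D'+1,\infty)$, the updated accumulator does not depend on the sign drawn and is at least $r\sqrt j$. That step has conditional mean at most $\epsilon/(r\sqrt j)$ and conditional variance at most $1/j$. By Kolmogorov's inequality for martingales, with conditional probability at least $7/8$, all partial sums of the centered steps have magnitude at most $\sqrt{8(1+\log T)}$.

Every stay in $[D'+1,\infty)$ begins at a point at most $D'+2$. Hence
$$
\max_{t\le T}w_t-D'\le C\sqrt{1+\log T}+2\epsilon\sqrt T/r.
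$$
For $w\ge D$ we have $\underline h_1(w)\ge h_1(D)-b_0^2-\epsilon^2-\epsilon(w-D')_+$. The losses involving $\epsilon$ are bounded as follows.

- We have $\epsilon^2\le\gamma^2F$.
- We have $\epsilon^2(1+\log T)\le\gamma^2F(s_1^{2/3}T^{-1/3}+F/T)(1+\log T)\lesssim\gamma^2F^2$.
- If $s_1/\sqrt T\ge F/T$, then $\epsilon^2\sqrt T/r\le4\gamma^2F$. Otherwise $\epsilon^2\sqrt T/r\le\epsilon\sqrt T\le\sqrt2\gamma F$.

For small $\gamma$ these losses total at most $F$. So $\underline h(x_t)\ge-\Delta/2-b_0^2\ge-\Delta$ for $T_0\le t\le T$.

*The instance.* The runs just described have probability at least $\frac34\cdot\frac78>\frac12$, and they visit a finite set $X$. Take $f$ from Lemma B.1, omitting coordinate 2 from that construction if it is unused. Keep the above rules at every prefix of such a run, and return $\nabla f$ exactly at all other histories. This oracle is unbiased for $f$, and the runs keep their probabilities. If the rules depend only on the point, simply use them on $X$ and exact gradients elsewhere.

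Otherwise we store the history in coordinate 2. The histories up to time $T$ form a finite tree, which we process level by level. Split each outcome into two equally likely ones with $g_{t,2}=\pm\zeta$, where $\zeta\in(0,s_2]$. The map $\zeta\mapsto\zeta/\sqrt{b^2+\zeta^2}$ is injective. So we can choose each $\zeta$ such that both new values of coordinate 2 differ from all values used so far.

The current point now determines the history, and the other coordinates are unaffected. Returning exact gradients at all remaining points defines a history-independent oracle. ∎

### B.3 Three simple lifts

**Lift I: height $\Delta/2$.** Take $D=0$, $h_1(w)=-b_0w$, $h_2=0$, $x_1=0$ and $T_0=1$.

**Lift II: height $\gtrsim1+s_1^{2/3}$.** Take $h_2=0$ and $x_1=0$. Let $D=1/2$ if $s_1\le8$, and $D=s_1^{1/3}/2$ otherwise. Set $h_1(0)=0$ and $h_1'(w)=-b_0+\min\{w,D-w\}_+$. Then $h_1(D)=D^2/4-b_0D\ge D^2/8$.

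On $[0,D/2]$ we have $\underline h_1=-b_0^2/2$. On $[D/2,D]$ we have $(\underline h_1)'=2h_1'$, and $h_1$ is concave with $h_1(D)\ge h_1(D/2)$. So $\underline h_1\ge-b_0^2/2$ on $[0,D]$.

If $s_1\le8$, one exact step reaches $1/\sqrt2\in[D,D+1]$. If $s_1>8$, then at $w\in[0,D)$ return $s_1-b_0$ with probability $\min\{w,D-w\}/s_1$, and $-b_0$ otherwise. A run is successful if only $-b_0$ is returned. Its $t$-th step is $1/\sqrt{t+1}$, so it reaches $D$ within $3D^2\lesssim A$ steps. The failure probability is at most $3D^3/(2s_1)<1/4$.

The remaining lifts use two devices. From now on $c\ge2$ and $\theta=1/32$.

**Waiting.** Given $T_0$, take $D=b_0$ and $h_1(w)=-w^2/2$, with exact gradients. For the dynamics on $-w^2/2$, the iterate $w_{T_0}$ is continuous in $w_1$. It is $0$ for $w_1=0$ and at least $b_0$ for $w_1=b_0$. Choose $w_1$ so that $w_{T_0}=b_0$. The iterates increase, so up to time $T_0$ they lie in $[0,b_0]$. Thus $|g_{t,1}|\le b_0$ and $\underline h_1(w_t)\ge-b_0^2$. A lift that uses this device has height at least $h_2(x_{T_0})$.

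**The clock.** Let $z$ be the sum of the last $c'=\lceil c/2\rceil$ coordinates, divided by $\sqrt{c'}$. These coordinates start at $0$.

**Lemma B.3.** *Let $u_1,\dots,u_N>0$ satisfy $u_1\le1$, $u_{t+1}\le2u_t$ and $\sum_tu_t^2\le c/4$. Put $z_t=\sum_{j<t}u_j$. There is a $\frac12$-smooth $H(z)$ on which SN with exact gradients visits $z_1,\dots,z_{N+1}$, with $H'(z_{N+1})=0$. Moreover, $H(z_t)=\theta\sum_{j<t}u_j^2$ and $\underline H(z_t)\ge-b_0^2$.*

*Proof.* Set $u_{N+1}=0$ and $b_t^2=b_{t-1}^2/(1-u_t^2/c')$. Since $\sum_tu_t^2/c'\le\frac12$, we have $b_t^2\le2b_0^2$. Prescribe the stated values and the slopes $H'(z_t)=-b_tu_t$. By induction, each clock coordinate has accumulator $b_t$ and moves by $u_t/\sqrt{c'}$ at step $t$.

Use cubic Hermite interpolation between the $z_t$, and extend affinely outside. On $[z_t,z_{t+1}]$ the value changes by $\theta u_t^2$, and both end slopes have magnitude at most $3b_0u_t$. So $|H''|\le6\theta+18b_0\le\frac12$. Finally, $\underline H(z_1)\ge-b_0^2$, and $\underline H(z_t)\ge(\theta-4b_0^2)u_{t-1}^2\ge0$ for $t\ge2$. ∎

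To reach a speed $u\le\sqrt c$, we begin with the *ramp* $2^{-j}u,\dots,u/2$, where $j\ge0$ is minimal with $2^{-j}u\le1$. The ramp is empty if $j=0$. It has at most $c$ steps, and their squares sum to at most $u^2/3$.

**Lift III: height $\gtrsim c$.** Let $w$ wait. Take $h_2=H$, with a ramp followed by one step of length $\sqrt c/4$. The height is at least $\theta c/16$.

### B.4 The relay lift

To obtain $\Gamma$, groups of noisy coordinates climb one after another. The clock switches on a gradient for one group, the noise carries that group uphill, and the clock switches the gradient off. The height gained allows a larger gradient for the next group.

**Parameters.** Let $k$ attain the maximum in $\Gamma$, and put $s=s_k$ and $m=16\lceil\log_2(2c)\rceil$. When $k\ge8m$, define
$$
J=\Big\lfloor\frac k{4m}\Big\rfloor,\qquad\rho=\min\{J,\sqrt{c/k}\},\qquad n=\Big\lfloor\frac{(s/\rho)^{2/3}}{25}\Big\rfloor.
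$$
Then $J\ge k/(8m)$ and $\rho\ge\max\{1,\rho_k/(8m)\}$. Consequently,
$$
\Gamma\le50\,m^{1/3}k\rho\,(n+1),\qquad\rho n^{3/2}\le s/125.\tag{10}
$$
In this subsection we assume $k\ge8m$ and $n\ge m$. We first show that the oracle can steer the sum of a group exactly.

**Lemma B.4.** *Consider $m$ coordinates with accumulators $b_0$, over $3n$ steps. Suppose that at each step they share a partial derivative $\mu\in[0,\rho\sqrt n/10]$, and a target $a\in[0,m/(10\sqrt n)]$ is given. There is an unbiased, finitely supported rule with noise at most $s$ in each coordinate such that, with probability at least $1-2^{-m/4}$, the sum of the coordinates increases by exactly the target at every step.*

*Proof.* Initially all coordinates are *live*. Each step has $m+1$ possible outcomes.

- In outcome $0$, the live coordinates move right by equal amounts with total $a$.
- In outcome $i\ge1$, called a *kick*, coordinate $i$ receives the output $s/2$. It moves left by some $\iota<1$ and is not live afterwards. The remaining live coordinates move right by equal amounts with total $a+\iota$.

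All other coordinates receive the output $0$. We declare failure at the $(m/2)$-th kick, so at least $m/2$ coordinates share each move.

A coordinate with accumulator $b$ moves right by $y\in[0,1)$ when it receives $-by/\sqrt{1-y^2}$. This divides its squared accumulator by $1-y^2$. The moves of a live coordinate satisfy
$$
\sum y^2\le\frac8{m^2}\Big(3n\cdot\frac{m^2}{100n}+\frac m2\Big)\le\frac12.
$$
So all moves are feasible, live accumulators stay at most $\sqrt2b_0\le1$, and a move $y$ uses an output of magnitude at most $y$.

The noise vectors of the outcomes therefore have the form $-\nu^0$ and $\frac s2e_i-\nu^i$. Each $\nu^i$ is nonnegative and, by (10),
$$
\|\nu^i\|_1\le m\mu+a+1\le m\rho\sqrt n\le\frac{ms}{125n}\le\frac s{125}.
$$
In particular, the noise bound holds.

Let $B$ be the matrix with columns $\nu^1,\dots,\nu^m$. The vector $q=\frac2s\sum_{j\ge0}(2B/s)^j\nu^0$ is nonnegative, solves $\frac s2q-Bq=\nu^0$, and has $\|q\|_1\le4m/(125n)$. Give the outcomes probabilities proportional to $1,q_1,\dots,q_m$. The noise then has mean zero.

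Each step is a kick with conditional probability at most $\|q\|_1$. So the number $Z$ of kicks satisfies $\mathbb E2^Z\le e^{12m/125}\le2^{m/4}$. Markov's inequality gives $\Pr[Z\ge m/2]\le2^{-m/4}$. ∎

**Lemma B.5.** *If $k\ge8m$ and $n\ge m$, there is a lift of height $\gtrsim\Gamma/m^{1/3}$.*

*Proof.* Let $w$ wait, and leave coordinate 2 unused; note that $s_2\ge s>0$. Since $(J+1)m\le3k/8$, we can form disjoint groups $0,\dots,J$ of size $m$ among the coordinates $3,\dots,\lfloor k/2\rfloor$. They avoid the clock, and each member allows noise $s$. Let $y_j$ be the sum of group $j$ divided by $\sqrt m$. All groups start at $0$. The variables $z,y_0,\dots,y_J$ are orthonormal linear coordinates.

*The planned path.* Put $U=\sqrt{mn}/10$ and $W=\rho U$. After its ramp, the clock takes $3n(J+1)$ steps of length $W/n$. Lemma B.3 applies, because the squared steps sum to at most
$$
4(J+1)W^2/n\le k\rho^2/50\le c/4.
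$$
Split these steps into windows $0,\dots,J$ of $3n$ steps each. Window $j$ covers an interval $[z^{(j)},z^{(j)}+3W]$. We plan for $y_j$ to rise from $0$ to $U$ in equal steps during the middle third of window $j$, and to be constant at all other times. The plan ends at time $T_0\lesssim c+nJ\lesssim c+ks^{2/3}\le A$.

*The objective.* Let $\phi(r)=3r^2-2r^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put
$$
\phi_j(z)=\phi\Big(\frac{z-z^{(j)}}W\Big),\qquad\psi_j(z)=\phi\Big(\frac{z-z^{(j)}}W-2\Big).
$$
Define $R_0=\theta U^2\phi(y_0/U)$ and, for $1\le j\le J$,
$$
R_j=\frac{\theta j}JW^2\Big[\phi_j(z)\sin\frac{y_j}W-\psi_j(z)\Big(\sin\frac{y_j}W-\sin\frac UW\Big)\Big].
$$
Take $h_2=H(z)+\sum_{j=0}^JR_j$, which is continuously differentiable.

For $j\ge1$, the function $R_j$ is constant on each side of window $j$. Inside the window, $|\phi'|\le3/2$ and $|\phi''|\le6$ give
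$$
|\partial_z^2R_j|\le12\theta,\qquad|\partial_z\partial_{y_j}R_j|\le\tfrac32\theta,\qquad|\partial_{y_j}^2R_j|\le\theta.
$$
The windows have disjoint interiors, so $\sum_{j\ge1}R_j$ is $\frac12$-smooth. The function $R_0$ is $1$-smooth in a separate variable. Hence $h_2$ is $1$-smooth.

*The run follows the plan.* On the planned path, $y_j=0$ wherever $\phi_j'\ne0$, and $y_j=U$ wherever $\psi_j'\ne0$. Thus $\partial_zR_j=0$, and with exact gradients the clock behaves as in Lemma B.3.

On the same path, $\partial_{y_j}h_2=0$ outside window $j$. There we return this exact zero, which leaves the group and its accumulators unchanged. Inside the window, $U\le W$ gives $\partial_{y_j}h_2\in[0,\theta jW/J]$ for $j\ge1$, while $\partial_{y_0}h_2\in[0,W]$. So the members share a partial derivative in $[0,W/\sqrt m]=[0,\rho\sqrt n/10]$.

The planned increments of the group sum are $0$ or $\sqrt m\,U/n=m/(10\sqrt n)$. Lemma B.4 therefore realizes the plan in all windows, except with probability at most $c\,2^{-m/4}\le1/4$. At the end of the plan, $\nabla h_2=0$.

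*The bound on $\underline h$.* On the planned path every $R_j$ is nonnegative. After its window, $R_0=\theta U^2$. For $j\ge1$, after window $j$ we have $R_j\ge\theta jWU/(2J)$, since $\sin(U/W)\ge U/(2W)$.

Up to the end of window $0$, and at time $T_0$, we have $\underline h_2\ge\underline H$, because the nonnegative $1$-smooth function $R_0$ has $\underline R_0\ge0$. In window $j\ge1$, using $W\le JU$,
$$
\underline h_2-\underline H\ge\theta U^2+\frac{\theta j(j-1)}{4J}WU-\frac{\theta^2j^2W^2}{2J^2}\ge0.
$$
Indeed, the first term dominates the negative one when $j=1$, and the second does when $j\ge2$. So $\underline h\ge-2b_0^2\ge-\Delta$ along the plan.

*The height.* It is at least $\sum_{j=1}^J\theta jWU/(2J)\gtrsim J\rho mn\gtrsim k\rho n$. By (10), this is $\gtrsim\Gamma/m^{1/3}$. ∎

### B.5 Proof of Theorem 3.2

Lifts I–III give heights $\gtrsim\Delta$, $\gtrsim1+s_1^{2/3}$ and $\gtrsim c$. When $c=1$, Lift II also serves for the last of these. With $k$ and $m$ as in Section B.4, a height $\gtrsim\Gamma/m^{4/3}$ is available in every case:

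- If $k<8m$, then $\Gamma\le k^{4/3}s_1^{2/3}\lesssim m^{4/3}s_1^{2/3}$, and Lift II suffices.
- If $k\ge8m$ and $n<m$, then (10) and $k\rho\le c$ give $\Gamma\lesssim m^{4/3}c$, and Lift III suffices.
- Otherwise Lemma B.5 applies.

So, for a small absolute constant $\gamma_0$, some lift has height at least
$$
F=\gamma_0\max\{\Delta,\ c,\ s_1^{2/3},\ \Gamma/m^{4/3}\}.
$$
This value satisfies $1+s_1^{2/3}\lesssim F\le A$ and $F\gtrsim A/m^{4/3}$. By Lemma B.2, with probability at least $1/2$,
$$
\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\gtrsim\frac{\mathcal R_T}{m^{8/3}}\gtrsim\frac{\mathcal R_T}{\log^3(2c)}.\qquad∎
$$
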